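# A Short Proof of Identifiability for Mixtures of Non-negative Well-grounded Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*— Convex Analysis of Mixtures (CAM) estimates a mixing matrix from the lateral edges of the cone generated by the data. Its main theorem, due to Zhu, Wang, Miller, and Wang, says that for non-negative well-grounded sources this succeeds exactly when no mixing vector is a non-negative or non-positive combination of the others. We give a direct proof that needs no lemma and no result from convex geometry. Sufficiency comes from solving one linear relation for one column, and necessity from one identity. The proof covers mixing matrices of any sign pattern and rank, including the under-determined case. We also shorten the proof of the accompanying optimality theorem.

## I. INTRODUCTION

Blind Source Separation (BSS) seeks the two factors in a model $\mathbf X=\mathbf A\mathbf S$ when only the product is observed. Here $\mathbf A$ is an $M\times K$ mixing matrix, and the $K\times N$ matrix $\mathbf S$ holds the values of $K$ sources at $N$ data points. One way to make the problem well posed is to assume that the sources are non-negative and that each has a Well-Grounded Point (WGP), at which it alone is active.

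This assumption appears as separability in the work of Donoho and Stodden [2], and Naanaa and Nuzillard [3] used it to read the mixing vectors from the edges of the data cone. Uniqueness of separable factorizations of rank $K$ is now standard; see [4] and [5, Theorem 2.6]. Zhu, Wang, Miller, and Wang [1, Theorem 1] gave the exact condition under which edge detection recovers $\mathbf A$, with no assumption on its rank or signs.

The existing arguments go through the cone generated by $\mathbf A$. First, they find the edges of that cone, by cases on the coefficient that a generator receives in a representation of itself. Second, they show that this cone equals the data cone. Third, they carry the edges from one generating set to the other. The last step needs a justification when edges are defined through the generators, as they are in [1].

This note works with the source coefficients instead. Any representation of a mixing vector by the data gives a null vector of $\mathbf A$ with at most one negative entry. If that null vector were non-zero, solving for the column with the least non-zero coefficient would violate the condition of the theorem. Section II states the results, Section III compares the argument with earlier ones and credits its ingredients, and the Appendix contains the complete proofs.

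## II. THEORY AND METHODS

### A. Assumptions of the Model

Let $\mathbf x_n$, $\mathbf a_k$, and $\mathbf s_n$ be the columns of the real matrices $\mathbf X$, $\mathbf A$, and $\mathbf S$, so that $\mathbf x_n=\mathbf A\mathbf s_n$. Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$. Vector inequalities are entrywise. The assumptions are those of [1].

(*A*1) $\mathbf S$ is non-negative and has rank $K$.

(*A*2) For each $k$, some column of $\mathbf S$ is a positive multiple of $\mathbf e_k$.

(*A*3) No column of $\mathbf A$ is a combination of the other columns with coefficients that are all non-negative or all non-positive.

(*A*4) $\mathbf A$ has rank $K$.

An empty combination equals $\mathbf 0$, so (*A*3) excludes a zero column even when $K=1$. Assumption (*A*4) is used only in Section II-C.

### B. Identifiability of the Mixing Matrix

**Definition 1.** The cone generated by $\mathbf B=[\mathbf b_1\dots\mathbf b_Q]$ is $\mathcal C\{\mathbf B\}=\{\mathbf B\boldsymbol\alpha:\boldsymbol\alpha\ge\mathbf 0\}$.

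**Definition 2.** A non-zero $\mathbf z\in\mathcal C\{\mathbf B\}$ is a *lateral edge* if, whenever $\mathbf z=\sum_q\alpha_q\mathbf b_q$ with $\boldsymbol\alpha\ge\mathbf 0$, every non-zero term is a positive multiple of $\mathbf z$. Vectors that are positive multiples of each other have the same *direction*, and count as the same edge.

**Theorem 1 (Identifiability; [1, Theorem 1]).** Assume (*A*1) and (*A*2). Then (*A*3) is necessary and sufficient for the lateral edges of $\mathcal C\{\mathbf X\}$ to determine the columns of $\mathbf A$ up to positive scaling and permutation. That is, (*A*3) holds if and only if $\mathbf a_1,\dots,\mathbf a_K$ is a list of all the lateral edges of $\mathcal C\{\mathbf X\}$, without repetition.

The proof is in Appendix A. In particular, under (*A*3) the number of sources is the number of edges.

The statement includes two degenerate situations that [1] sets aside.

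(1) Two columns of $\mathbf A$ may have the same direction. Both sides of the equivalence are then false.

(2) Data points may be zero. The definition in [1] requires $\mathbf b_q$ to be a positive multiple of $\mathbf z$ whenever $\alpha_q>0$. It agrees with Definition 2 unless $\mathbf B$ has a zero column, in which case it admits no edges at all. Accordingly, [1, Appendix C] takes every $\mathbf s_n$ to be non-zero. With that convention, our proof applies unchanged to the definition in [1].

### C. Optimality of Edge Detection

The second principal result of [1] describes what the edges provide when WGPs are absent. Assume (*A*1) and (*A*4), with every $\mathbf s_n$ non-zero so that it can be normalized. Since $\mathbf A^T$ is onto, there are vectors $\boldsymbol\gamma$ with $\boldsymbol\gamma^T\mathbf a_k>0$ for all $k$. Fix any one of them and, following [1], put

$$
t_n=\boldsymbol\gamma^T\mathbf x_n>0,\qquad
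\mathbf D=\operatorname{diag}(\boldsymbol\gamma^T\mathbf a_1,\dots,\boldsymbol\gamma^T\mathbf a_K),\qquad
\tilde{\mathbf s}_n=\mathbf D\mathbf s_n/t_n .
$$

The entries $\tilde s_{k,n}$ of $\tilde{\mathbf s}_n$ are non-negative and sum to one. They measure the share of each source in data point $n$.

**Theorem 2 (Source dominance; [1, Theorem 3]).** In this setting, for each $k$ some data point $\mathbf x_m$ is a lateral edge of $\mathcal C\{\mathbf X\}$ and satisfies $\tilde s_{k,m}=\max_n\tilde s_{k,n}$.

The proof is in Appendix B and is independent of Theorem 1.

## III. CONCLUSION AND DISCUSSION

Both theorems belong to [1], and only the proofs are offered here. The original proof of Theorem 1 is already elementary, so the gain lies in the steps removed. There are three.

First, the cone $\mathcal C\{\mathbf A\}$ is never used. We need neither its equality with $\mathcal C\{\mathbf X\}$ [1, Lemma 2] nor the fact, used tacitly in [1], that the two generating sets give the same lateral edges.

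Second, the sufficiency argument in [1, Lemma 1] has two stages. It applies (*A*3) to fix the coefficient of $\mathbf a_k$, and then applies it again to eliminate the remaining coefficients. Equation (1) below settles all the coefficients at once.

Third, Equation (2) treats both signs in the necessity argument together, and needs no non-degeneracy assumption.

The other familiar route uses the classical fact that an irredundant generating set of a pointed cone has exactly one vector on each extreme ray. Recent treatments are [6, Appendix B] and [7, Appendix A.8]. That fact contains the substance of Theorem 1. A complete proof along this route must establish it, show that (*A*3) is equivalent to pointedness together with irredundancy, and match extreme rays with lateral edges. Appendix A needs none of these steps.

The closest precedent for our method comes from sparse recovery. Khajehnejad, Dimakis, Xu, and Hassibi [8, Lemma 3.1] prove uniqueness of a non-negative solution by subtracting it from a competitor and examining the signs of the resulting null vector; see also [9, Theorem 2]. We borrow that idea, apply it to the aggregated source vector $\mathbf S\boldsymbol\alpha$, and connect it to (*A*3) by choosing the least non-zero entry. Placing the mixing vectors first among the data is standard in separable factorization, as in [10]. Equation (2) streamlines the construction of a non-trivial representation in [1, Appendix A].

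For Theorem 2 we use the folklore observation that a lexicographic maximum is an extreme point. It replaces the two-stage argument of [1, Appendix D], which passes to the convex hull of all maximizers and then to a vertex of that hull.

## APPENDIX

### A. Proof of Theorem 1

Reordering and positively rescaling the data points does not change the edges. By (*A*2) we may therefore assume that $\mathbf x_k=\mathbf a_k$ for $k\le K$. Every edge $\mathbf z=\mathbf X\boldsymbol\alpha=\mathbf A(\mathbf S\boldsymbol\alpha)$ is then a non-negative combination of these $K$ data points, so it has the direction of one of them. It remains to show that (*A*3) holds if and only if $\mathbf a_1,\dots,\mathbf a_K$ are distinct edges.

*Sufficiency.* By (*A*3), the $\mathbf a_k$ are non-zero and have distinct directions. Let $\mathbf a_k=\mathbf X\boldsymbol\alpha$ with $\boldsymbol\alpha\ge\mathbf 0$, and put $\mathbf v=\mathbf S\boldsymbol\alpha-\mathbf e_k$. Then $\mathbf A\mathbf v=\mathbf 0$, and $\mathbf v$ has at most one negative entry. If $\mathbf v\ne\mathbf 0$, let $v_j$ be the least of its non-zero entries. Then $v_i\ge0$ for all $i\ne j$, and

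$$
\mathbf a_j=-\frac1{v_j}\sum_{i\ne j}v_i\mathbf a_i \tag{1}
$$

contradicts (*A*3), whatever the sign of $v_j$. Hence $\sum_n\alpha_n\mathbf s_n=\mathbf e_k$. The summands are non-negative, so each is a non-negative multiple of $\mathbf e_k$. Applying $\mathbf A$ shows that each $\alpha_n\mathbf x_n$ is a non-negative multiple of $\mathbf a_k$. Thus $\mathbf a_k$ is an edge.

*Necessity.* If (*A*3) fails, then $\varepsilon\mathbf a_k=\sum_{j\ne k}c_j\mathbf a_j$ for some $k$, some $\varepsilon\in\{1,-1\}$, and some $c_j\ge0$. Hence

$$
\mathbf a_k=(1-\varepsilon)\mathbf a_k+\sum_{j\ne k}c_j\mathbf a_j \tag{2}
$$

is a non-negative combination of data points. If $\mathbf a_k$ is an edge, then $\varepsilon\mathbf a_k\ne\mathbf 0$, so some $c_j\mathbf a_j$ with $j\ne k$ is non-zero. By Definition 2, this $\mathbf a_j$ has the direction of $\mathbf a_k$. So the columns cannot be distinct edges. ∎

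### B. Proof of Theorem 2

Order $\mathbb R^K$ lexicographically, comparing coordinate $k$ first, and choose $m$ so that $\tilde{\mathbf s}_m$ is largest. Then $\tilde s_{k,m}=\max_n\tilde s_{k,n}$, and $\mathbf x_m\neq\mathbf 0$ because $t_m>0$.

Let $\mathbf x_m=\sum_n\alpha_n\mathbf x_n$ with $\boldsymbol\alpha\ge\mathbf 0$. Then $t_m=\sum_n\alpha_nt_n$, and (*A*4) gives $\mathbf s_m=\sum_n\alpha_n\mathbf s_n$. Therefore

$$
\sum_n\alpha_nt_n(\tilde{\mathbf s}_m-\tilde{\mathbf s}_n)=t_m\tilde{\mathbf s}_m-\mathbf D\mathbf s_m=\mathbf 0 .
$$

Every summand is lexicographically non-negative, so every summand is zero. Thus $\alpha_n>0$ implies $\tilde{\mathbf s}_n=\tilde{\mathbf s}_m$, and hence $\mathbf x_n=(t_n/t_m)\mathbf x_m$. So $\mathbf x_m$ is an edge. ∎
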